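# Covering the Outcome without Covering the Bracket: Two Minimax Rates in a Location Model with Interval Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an outcome is known only to lie in a bracket, one can guarantee coverage by covering the whole bracket. Liu, de Paula and Tamer (2025) show that this loses nothing for a fixed prediction set. We show that for an estimated set the loss can be polynomial in the sample size, and we find its exact order in a location model. The covariate is uniform on $[0,1]^d$, the bracket is centred at an unknown $\beta$-Hölder function, and its half-width is exponential, with $\beta\le1$ and $s=\beta/d\le1/2$. For procedures that cover the bracket or are valid under exchangeability, the minimax excess length has order $n^{-s}$. For procedures required only to cover the latent outcome under i.i.d. sampling, it has order $n^{-s(2+2s)/(2+s)}$. The faster rate is attained by a randomised interval that is finite-sample valid for every distribution and every censoring mechanism. In a model with $n$ covariate categories, the gap does not vanish. If the Hölder model is enlarged to allow all covariate densities between $1/2$ and $2$, no polynomial gain remains.

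## 1 Introduction

Incomes, wages and asset holdings are often recorded as ranges. The analyst then observes covariates $X_i$ and a bracket $S_i=[Y_i^L,Y_i^U]$ containing a latent outcome $Y_i$. From $n$ such observations, the aim is to build a short set $C$ with
$$\mathbb P\{Y_{n+1}\in C(X_{n+1})\}\ge1-\alpha \tag{1}$$
under every distribution and every censoring mechanism.

Liu, de Paula and Tamer (2025), henceforth LPT, prove that the worst-case probability that a fixed set contains $Y$ equals the probability that it contains $S$. They estimate the shortest set containing $S$ with probability $1-\alpha$, and calibrate the estimate by conformal inference so that
$$\mathbb P\{S_{n+1}\subseteq C(X_{n+1})\}\ge1-\alpha. \tag{2}$$
We ask how much can be gained by aiming at (1) instead of (2).

The two requirements differ for estimated sets. Under i.i.d. sampling, the position of $Y_{n+1}$ within its bracket cannot depend on the training sample. A fitted interval that is sometimes too far left and sometimes too far right loses bracket coverage on both occasions. For the latent outcome, the two errors can cancel. To exploit this, a procedure must make its errors symmetric about an unknown centre, while remaining valid when it fails to do so.

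We determine the value of this cancellation when the brackets have centre $m(X)$ and exponential half-width. Length is evaluated in this model, but our procedures satisfy (1) for all distributions.

1. With a uniform covariate and Hölder $m$, we obtain matching upper and lower bounds for both requirements (Theorem 1). For a Lipschitz function of two covariates, the best excess length is of order $n^{-1/2}$ under (2) and $n^{-3/5}$ under (1). The slower rate binds every conformal method, whatever its score.
2. With $n$ equally likely categories whose effects are bounded by a small constant $\delta$, the two optimal excess lengths have orders $\delta$ and $\delta^2$ (Theorem 2).
3. If the covariate density in the first model is unknown and merely bounded between $1/2$ and $2$, conformal calibration is optimal up to a factor $n^{o(1)}$ (Theorem 3).

### Literature review

The closest earlier result is Theorem 1 of Cauchois, Gupta, Ali and Duchi (2022). It derives a constraint on pointwise inclusion probabilities by placing the label where it is least likely to be covered. We use this argument in Lemma 1(a). They note that the constraint does not imply containment of the observed set. They also show that, if a valid procedure has a deterministic limit, the limit does contain that set with probability at least $1-\alpha$. We know of no earlier result separating the two requirements in their rates of convergence. Javanmardi et al. (2023) give conformal procedures for partially labelled data.

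With observed outcomes, every procedure that is valid under exchangeability is conformal; see Tibshirani, Barber and Ramdas (2026). Nouretdinov, V'yugin and Gammerman (2003) and Vovk (2025) limit what can be gained by assuming independence. Their comparisons allow the significance level to change, so they do not determine excess length at a fixed level. Gao et al. (2025) and Ohn (2026) study volume optimality without censoring.

The rate $n^{-\beta/d}$ is that of noiseless regression with random design (Kohler and Krzyżak, 2013). Our construction combines inverse-probability weighting (Horvitz and Thompson, 1952), the bounded likelihood ratio of Laplace shifts (Dwork et al., 2006), residual densities (Nummelin, 1978) and collision tests (Goldreich and Ron, 2000). The lower bounds use Assouad's method and mixtures of hypotheses (Tsybakov, 2009). One of them is a constraint on bias, in the spirit of Derumigny and Schmidt-Hieber (2023). Rates that depend on the design density also occur in Robins et al. (2008).

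### Outline

Section 2 defines the classes of procedures and the model. Section 3 gives the minimax rates, and Section 4 constructs the new interval. Section 5 concludes. All proofs are in the Appendix.

## 2 Setup and definitions

Fix $\alpha\in(0,1)$ and a covariate space. A procedure maps $(X_i,S_i)_{i\le n}$, and possibly independent randomness, to sets $C(x)\subseteq\mathbb R$ in a jointly measurable way. Throughout, $Y_i\in S_i$.

**Definition 1 (Validity).** A procedure is *valid* if (1) holds whenever $(X_i,Y_i,S_i)_{i\le n+1}$ are i.i.d. It is *of conformal type* if either (2) holds for all such i.i.d. sequences, or (1) holds for all exchangeable sequences.

Procedures of conformal type are valid. They include all split, full and smoothed conformal sets. The next example shows how (1) can hold while (2) fails.

**Example 1.** Let $n=1$, let $X$ be uniform on $\{1,2\}$, and let $S=[m(X)-R,m(X)+R]$ with $R$ independent and uniform on $[0,1]$. Suppose $m(x)\in\{-\theta,\theta\}$, where $0<\theta\le\alpha<1/2$. Predict with an interval of half-width $1-\alpha$. Centre it at $0$ if category $x$ was not observed, and at $2m(x)$ if it was.

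The centre is then $m(x)\pm\theta$ with equal probabilities. Any outcome in the bracket is covered with probability at least $(1-\alpha-\theta)+\frac12(2\theta)=1-\alpha$. The bracket itself is covered with probability $1-\alpha-\theta$. Overcorrecting when data are available compensates for their absence at other times.

We evaluate length in the model
$$S=[m(X)-R,\;m(X)+R],\qquad R\sim\mathrm{Exp}(1)\text{ independent of }X. \tag{3}$$
This is the one-centre model in LPT's appendix, with equal left and right extensions. The position of $Y$ in $S$ is unrestricted. The containment probability is
$$P(t_0,t_1;x):=P(S\subseteq[t_0,t_1]\mid X=x)=1-\exp\big[-\min\{m(x)-t_0,\,t_1-m(x)\}_+\big].$$
The oracle is therefore $C^*(x)=[m(x)-r,m(x)+r]$, where $r=\log(1/\alpha)$. With $\mu$ denoting Lebesgue measure, the *excess length* is
$$\mathcal E(C,m)=\mathbb E\,\mu(C(X_{n+1}))-2r.$$
For a class of models, let $\mathcal R_n^{\rm all}$ be the infimum of the worst-case excess length over valid procedures. Let $\mathcal R_n^{\rm conf}$ be the infimum over procedures of conformal type.

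For measurable $\varphi:\mathbb R\to[0,1]$ and $u\in\mathbb R$, define $L=L_1+L_2$ by
$$L_1(\varphi,u)=\int\big|\varphi(y)-\mathbf 1\{|y-u|\le r\}\big|\,\big|1-e^{r-|y-u|}\big|\,dy,$$
$$L_2(\varphi,u)=\int_0^\infty|\varphi(u+t)-\varphi(u-t)|\,e^{r-t}\,dt.$$
The first term is quadratic in a small shift of the interval. The second measures asymmetry and is linear in the shift.

Write $\varphi_{m,x}(y)=\mathbb P_m\{y\in C(x)\}$. Write $\hat\varphi_x(y)$ for the same probability conditional on the unordered training sample. It is obtained by averaging over orderings and auxiliary randomness, so it is a statistic.

**Lemma 1.** *In model (3), with $X=X_{n+1}$:*

*(a) every valid procedure satisfies $\mathcal E(C,m)\ge\mathbb E\,L(\varphi_{m,X},m(X))$;*

*(b) every procedure of conformal type satisfies $\mathcal E(C,m)\ge\mathbb E\,L(\hat\varphi_X,m(X))$.*

In (b), asymmetry is charged sample by sample. In (a), only the asymmetry that survives averaging is charged. In both cases, the term $L_1$ shows that $\mathcal E\to0$ implies $\mathbb E\,\mu(C(X)\triangle C^*(X))\to0$.

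## 3 Minimax excess length

Let $\|\cdot\|$ be the maximum norm. Let $\mathcal H_\beta$ consist of the functions $m:[0,1]^d\to[-1,1]$ with $|m(x)-m(x')|\le\|x-x'\|^\beta$. Unless stated otherwise, positive constants $c,K$, and those implicit in $\asymp$, depend only on $\alpha,\beta,d$. The theorems hold for all sufficiently large $n$.

**Theorem 1.** *Let $0<\beta\le1$ and $s=\beta/d\le1/2$. In model (3), with $X$ uniform on $[0,1]^d$ and $m\in\mathcal H_\beta$,*
$$\mathcal R_n^{\rm conf}\asymp n^{-s},\qquad \mathcal R_n^{\rm all}\asymp n^{-s(2+2s)/(2+s)}.$$
*Both rates are attained by procedures that return a single interval.*

A procedure of conformal type thus needs order $n^{1+s/(2+s)}$ observations to match the best valid procedure with $n$. The lower bounds allow sets of any shape. They use coverage only for data whose observed part follows the model, so they also apply to an analyst who knows the model to be correct.

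With many categories, the gap persists in the limit.

**Theorem 2.** *There is $\delta_0=\delta_0(\alpha)>0$ with the following property. In model (3), let $X$ be uniform on $\{1,\dots,n\}$ and let $m$ range over $[-\delta,\delta]^n$. Uniformly over $n^{-1/6}\le\delta\le\delta_0$,*
$$\mathcal R_n^{\rm conf}\asymp\delta,\qquad \mathcal R_n^{\rm all}\asymp\delta^2.$$

**Remark 1.** This separation does not require noiseless midpoints. Add independent noise with any fixed law on $[-\delta^2,\delta^2]$ to each midpoint. The worst-case expected length remains at least $2r+c\delta$ for procedures of conformal type, and at most $2r+K\delta^2$ for our procedure.

The next two results limit the possible improvement. The first concerns knowledge of the covariate distribution.

**Theorem 3.** *Enlarge the class in Theorem 1 by allowing $X$ to have any density with values in $[1/2,2]$. Then, for each $\epsilon>0$,*
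$$c_\epsilon\, n^{-s-\epsilon}\le\mathcal R_n^{\rm all}\le\mathcal R_n^{\rm conf}\le Kn^{-s}.$$

The second concerns the kink of $P(t_0,t_1;x)$ at the oracle, and applies beyond model (3).

**Proposition 1.** *Suppose the oracle $C^*(x)$ is an interval of length at least $\ell>0$ with containment probability $1-\alpha$. Let $w_x(y)$ be the distance from $y$ to its endpoints, truncated at $1$. Suppose some compatible latent outcome has a conditional density $f$ that gives $C^*(x)$ probability $1-\alpha$ and, for constants $\lambda,a>0$, satisfies*
$$f(y\mid x)\ge\lambda+aw_x(y)\ \text{ on }C^*(x),\qquad f(y\mid x)\le\lambda-aw_x(y)\ \text{ off }C^*(x).$$
*Let $C$ be a valid procedure returning compact intervals, with expected length exceeding the oracle's by $\mathcal E$.*

*(a) If $P(\cdot,\cdot;x)$ is Lipschitz uniformly in $x$, the bracket coverage of $C$ is at least $1-\alpha-K\sqrt{\mathcal E}$.*

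*(b) If it has a Lipschitz gradient near the oracle endpoints, uniformly in $x$, the bracket coverage is at least $1-\alpha-K\mathcal E$.*

*Here $K$ depends only on the constants in these assumptions.*

Model (3) falls under (a): take $Y=m(X)\pm R$ with a fair sign. The procedure of Theorem 2 shows that the square root cannot be improved.

## 4 Valid prediction beyond conformal inference

Suppose a pilot estimate has error about $\delta$. Divide the covariate space into cells so small that each is occupied with probability $p$. In an occupied cell we overcorrect, as in Example 1. On average over samples, the interval then behaves as if every cell were occupied.

The overcorrection moves the centre by about $\delta/p$, at a cost of $(\delta/p)^2$. In the Hölder model, $m$ varies by about $\delta p^s$ within a cell. Balancing these two terms at $\delta=n^{-s}$ suggests the rate in Theorem 1. To obtain validity outside the model, we add three checks and widen the interval if any of them fails.

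The inputs are a partition into $k$ cells $B$, a block size $N\le k$, pilot values $m_B$, tolerances $\delta_B>0$, and $\eta\in(0,1]$. Set
$$p=1-(1-1/k)^N,\qquad \tau_B=\delta_B/p,\qquad \bar\delta^2=k^{-1}\sum_B\delta_B^2,\qquad\bar\tau=\bar\delta/p,$$
$$\zeta=\max\Big\{\frac{\sqrt k}{N\eta^2},\ \frac{\sqrt k}{N\bar\tau},\ \frac1{N\eta\bar\delta}\Big\},\qquad \varepsilon=232\,\eta\bar\delta+(24\zeta)^{10}.$$
We require
$$\max_B\tau_B\le1/2,\qquad \varepsilon+2/N\le\alpha/2. \tag{4}$$

For an observation in cell $B$, let $V$ and $R$ be the midpoint and half-width of its bracket. Let $\bar V$ be the projection of $V$ onto $[m_B-\delta_B,m_B+\delta_B]$. Put $T=R+|V-\bar V|$, so that $S\subseteq[\bar V-T,\bar V+T]$. Let $W$ have density $e^{-|w|}/2$, and let $f_B$ be the density of $\tau_BW$. The procedure uses 22 disjoint blocks of $N$ observations.

1. **Calibrate.** On the first block, compute the scores $|T-\tau_BW|$, with an independent $W$ for each observation. Let $\hat r$ be the $\lceil(N+1)(1-\alpha+\varepsilon)\rceil$th smallest score. Holding $\hat r$ fixed, define
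$$\psi_B(t)=P(|t-\tau_BW|\le\hat r),\qquad \omega=\min\{\psi_B(T),1-\psi_B(T)\}.$$

2. **Check.** Let $e_B\in\mathbb R^k$ be the unit vector of an observation's cell. In each of ten further pairs of blocks, check that:
   - (i) the two block means of $e_B-k^{-1}\mathbf 1$ have inner product at most $2\eta^2/k$;
   - (ii) the two block means of $\omega e_B$ have inner product at most $8\bar\tau^2/k$;
   - (iii) any two observations in a common cell $B$ have values of $\bar V$ within $\eta\delta_B$ of each other.

3. **Predict at $x\in B$.** If a check fails, return the interval with centre $m_B+\tau_BW$ and half-width $\hat r+\delta_B$. Otherwise return $[Z-\hat r,Z+\hat r]$, with $Z$ drawn as follows. If the last block has no observation in $B$, use the density $f_B(z-m_B)$. If it has one, let $\bar V'$ be the clipped midpoint of the first, and use the density
$$\frac{f_B(z-\bar V')-(1-p)f_B(z-m_B)}{p}. \tag{5}$$

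Expression (5) is a density because $f_B(z-\bar V')/f_B(z-m_B)\ge e^{-p}\ge1-p$.

**Theorem 4.** *Under (4), the procedure is valid. Suppose in addition that the cells are equally likely, that $R\sim\mathrm{Exp}(1)$ is independent of $X$, and that the midpoints in each cell $B$ lie in a subinterval of $[m_B-\delta_B,m_B+\delta_B]$ of length at most $\eta\delta_B$. Then*
$$\mathbb E\,\mu(C(X_{n+1}))-2r\le K\big(\bar\tau^2+\eta\bar\delta+\zeta\bar\delta+\zeta^{10}+N^{-1}\big).$$

## 5 Conclusion

Replacing the latent outcome by its bracket is exact for a fixed set, but it can change the minimax rate for an estimated set. In the models studied here, independence supports strictly shorter intervals than exchangeability, and we have found the exact order of the gain.

The gain concerns marginal coverage. Conditional on the realised set, worst-case coverage is still bracket coverage, by LPT's identity. Our procedure is randomised, is tuned using $\beta$ or $\delta$, and has large constants. We have not determined the rates for $\beta>1$ or for covariate densities of intermediate smoothness.

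## Appendix A: Proofs

### A.1 Proofs for Section 2

**Proof of Lemma 1.** Since $2\min(a,b)=a+b-|a-b|$ and $e^r=1/\alpha$,
$$\frac2\alpha\,\mathbb E\min\{\varphi(u-R),\varphi(u+R)\}=\int\varphi(y)e^{r-|y-u|}dy-L_2(\varphi,u).$$
Also $2(1-\alpha)/\alpha=\int_{|y-u|\le r}e^{r-|y-u|}dy$. The two factors in $L_1$ have the same sign before absolute values are taken. Hence
$$L(\varphi,u)=\int\varphi-2r+\frac2\alpha\Big[1-\alpha-\mathbb E\min\{\varphi(u-R),\varphi(u+R)\}\Big]. \tag{6}$$
It therefore suffices to show that the smaller of the inclusion probabilities at the two endpoints of $S_{n+1}$ has mean at least $1-\alpha$.

For (a), let $Y_i$ be the endpoint of $S_i$ at which $\varphi_{m,X_i}$ is smaller, with ties resolved to the left. This is a fixed function of $(X_i,S_i)$. The triples are thus i.i.d., and (1) gives the claim.

For (b), the claim follows from (2), since covering the bracket requires covering each endpoint. Suppose instead that the procedure is valid under exchangeability. For each $i\le n+1$, compute $\hat\varphi_{X_i}$ from the other $n$ observed pairs, and let $Y_i$ be the endpoint of $S_i$ where it is smaller. This rule commutes with permutations, so the triples are exchangeable. The outcome $Y_{n+1}$ does not depend on the order of the training sample. Its coverage probability is therefore $\mathbb E\,\hat\varphi_X(Y_{n+1})$, and (1) gives the claim. ∎

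### A.2 Lower bounds in Section 3

We first extract a bounded linear estimate of the centre from an inclusion function. Put $\tau_0=\min(r,1)/2$ and let $0<\tau\le\tau_0$. Let $g$ be the odd function with $g(t)=\min\{1,(2-|t-r|/\tau)_+\}$ for $t\ge0$, and define
$$A_v(\varphi)=\frac12\int\varphi(y)g(y-v)\,dy.$$

**Lemma 2.** *For every measurable $\varphi:\mathbb R\to[0,1]$, we have $|A_v(\varphi)|\le3\tau/2$ and $|A_v(\varphi)-A_0(\varphi)|\le2|v|$. If $|u-v|\le\tau^2$, then*
$$|A_v(\varphi)-(u-v)|\le2L(\varphi,u).$$

*Proof.* The first two bounds hold because $\int g_+=\int g_-=3\tau$ and $g$ has total variation $4$.

Since $|u-v|\le\tau/2$, we have $A_v(\mathbf 1_{[u-r,u+r]})=u-v$. With $\Delta=\varphi-\mathbf 1_{[u-r,u+r]}$, the error equals
$$\frac12\int_0^\infty\{\varphi(u+t)-\varphi(u-t)\}g(t)\,dt+\frac12\int\Delta(y)\{g(y-v)-g(y-u)\}\,dy.$$
The first term is at most $(e/2)L_2$ in absolute value, because $g$ vanishes beyond $r+1$. In the second, the difference of the $g$'s is at most $|u-v|/\tau\le\tau$ in absolute value, and vanishes when $\big||y-u|-r\big|\le\tau/2$. Elsewhere the weight in $L_1$ is at least $\tau/4$, since $|1-e^z|\ge\min(|z|,1)/2$. The second term is thus at most $2L_1$ in absolute value. ∎

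Let $\Lambda_{z,\ell}(x)=(1-\|x-z\|/\ell)_+$. Its $\beta$-Hölder seminorm is at most $\ell^{-\beta}$. Partition $[0,1]^d$ into $k=h^{-d}$ cubes $B$ with centres $x_B$, and put
$$\chi_B=\Lambda_{x_B,h/4},\qquad b=ah^\beta,\qquad m_\sigma=b\sum_B\sigma_B\chi_B.$$
Here the $\sigma_B\in\{0,1\}$ are independent fair bits and $a>0$ is a small constant. The seminorm of $m_\sigma$ is at most $8a$. Call $x\in B$ *central* if $\chi_B(x)\ge1/2$. The central points have total volume $4^{-d}$. In each proof below, we bound worst-case excess length from below by its average under a prior.

**Proof of Theorem 1, lower bound for $\mathcal R_n^{\rm conf}$.** Take $k\ge2n$ with $k\asymp n$, and $m=m_\sigma$. Fix a central $x\in B$. With probability at least $1/2$, no training covariate falls in $B$. On this event, $\hat\varphi_x$ does not depend on $\sigma_B$. Lemma 2 with $\tau=\tau_0$ and $v=0$ gives
$$L(\hat\varphi_x,0)+L(\hat\varphi_x,b\chi_B(x))\ge b/4.$$
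Averaging over $\sigma$ and $x$ in Lemma 1(b) yields excess length at least $cb\asymp n^{-s}$. ∎

**Proof of Theorem 1, lower bound for $\mathcal R_n^{\rm all}$.** A valid procedure can respond strongly on the rare occasions when $B$ is occupied. We therefore hide $\sigma_B$ beneath a random function with infinitely many scales.

*The prior.* Let $\delta=n^{-s}$, $\gamma=3\beta/2<d$ and $\ell_j=2^{-j}n^{-1/d}$. With independent $\theta_{j,z}$ uniform on $[-1,1]$, set
$$m=m^\circ+m_\sigma,\qquad m^\circ=a\delta\sum_{j\ge0}2^{-\gamma j}\sum_{z\in\ell_j\mathbb Z^d}\theta_{j,z}\Lambda_{z,\ell_j}.$$
Let $k$ be the smallest $d$th power of an integer that is at least $Hn^{(2+2s)/(2+s)}$, where $H\ge1$ is a constant chosen below. At most $2^d$ tents of each level are nonzero at any point. The seminorm of $m^\circ$ is therefore at most $a2^{d+1}\sum_j2^{-\beta j/2}$. For small enough $a$, every draw satisfies $m\in\mathcal H_\beta$ and $|m|\le\delta$. We use Lemma 2 with $\tau=\sqrt b$.

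*Small loss requires a response to $\sigma_B$.* Fix a central $x\in B$. Let $m_0,m_1$ be the versions of $m$ with $\sigma_B=0,1$. Put $v=m_0(x)$ and $L^{(i)}=L(\varphi_{m_i,x},m_i(x))$. Let $C_0,C_1$ be the sets returned at $x$ under $m_0,m_1$, using the same covariates, half-widths and auxiliary randomness.

We have $b/2\le m_1(x)-v\le\tau^2$. Lemma 2 and linearity of $A_v$ give
$$b/2\le2\,\mathbb E[L^{(0)}+L^{(1)}]+\mathbb E[A_v(\mathbf 1_{C_1})-A_v(\mathbf 1_{C_0})],$$
where expectations include the prior. The two sets agree unless some $X_i\in B$, an event of probability at most $n/k$. Replacing $A_v$ by $A_0$ thus changes the last term by at most $4\delta n/k$.

Let $\mathrm{TV}$ be the total variation distance between the laws of $(m_0(X_i))_{i\le n}$ and $(m_1(X_i))_{i\le n}$, conditional on the covariates and the other bits. Since $|A_0|\le3\tau/2$,
$$b/2\le2\,\mathbb E[L^{(0)}+L^{(1)}]+4\delta n/k+3\tau\,\mathbb E\,\mathrm{TV}. \tag{7}$$

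*The sample responds little to $\sigma_B$.* Let $G=(m^\circ(X_i))_{i\le n}$. By translation invariance and the triangle inequality, $\mathrm{TV}$ is at most the sum, over $i$ with $X_i\in B$, of the distances between the laws of $G$ and $G+b\chi_B(X_i)e_i$.

Let $j_i$ be the least $j\ge0$ such that all other training covariates are at distance at least $2\ell_j$ from $X_i$. Some tent of level $j_i$ is at least $1/2$ at $X_i$ and vanishes at all the others. Shifting its coefficient by at most $2b\,2^{\gamma j_i}/(a\delta)$ produces exactly the required shift of $G$. The $i$th distance is consequently at most $b\,2^{\gamma j_i}/(a\delta)$.

A union bound gives
$$\mathbb P(j_i>j\mid X_i)\le n(4\ell_j)^d=4^d2^{-jd}.$$
Since $\gamma<d$, it follows that $\mathbb E[2^{\gamma j_i}\mid X_i]\le K$. Hence $\mathbb E\,\mathrm{TV}\le K(n/k)\,b/\delta$.

*Conclusion.* Using $b=ak^{-s}$,
$$\frac{\delta n}{kb}=\frac1a\Big(\frac nk\Big)^{1-s}\to0,\qquad \frac{\tau n}{k\delta}=\frac{\sqrt a\,n^{1+s}}{k^{1+s/2}}\le\frac1H.$$
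For large $H$ and $n$, the last two terms of (7) sum to at most $b/4$. The prior mean of $L(\varphi_{m,x},m(x))$ is then at least $b/16$ at every central point. Lemma 1(a) gives excess length at least $4^{-d}b/16\asymp n^{-s(2+2s)/(2+s)}$. ∎

**Proof of Theorem 2, lower bounds.** Draw the values $m(x)$ independently and uniformly from $\{0,\delta\}$, and take $\delta_0\le\tau_0^2$. Category $x$ is unobserved with probability at least $1/4$. On that event, $C(x)$ and $\hat\varphi_x$ do not depend on $m(x)$. Lemma 2 gives $L(\hat\varphi_x,0)+L(\hat\varphi_x,\delta)\ge\delta/2$, so $\mathcal R_n^{\rm conf}\ge c\delta$.

For valid procedures, $L_1$ is affine in $\varphi$. Lemma 1(a) therefore gives $\mathcal E\ge\mathbb E\,L_1(\mathbf 1_{C(X)},m(X))$. Integration over $[r+\delta/4,r+3\delta/4]$ shows that $L_1(\varphi,0)+L_1(\varphi,\delta)\ge\delta^2/16$ for every $\varphi$. Thus $\mathcal R_n^{\rm all}\ge c\delta^2$.

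For Remark 1, let $\xi$ be the noise in the test midpoint. The proof of Lemma 1(b) applies with $m(X)+\xi$ in place of $m(X)$, and Lemma 2 applies with $v=\xi$. ∎

By (6), the same argument shows that any procedure has, for some $m$, excess length plus $2/\alpha$ times its shortfall in bracket coverage at least $c\delta$. For small $\delta$, a procedure with excess length at most $K\delta^2$ thus has shortfall at least $c'\delta$. This is the sharpness claimed after Proposition 1.

**Proof of Theorem 3, lower bound.** Take $k\asymp n^{1+\epsilon}$, $m=m_\sigma$, $\tau=\tau_0$, and an integer $J$ with $J\epsilon>s(1+\epsilon)$. Give $X$ density $1+t_B$ on the support of $\chi_B$, and $1-t_B/(2^d-1)$ on the rest of $B$. This is a density for $t_B\in[-1,1/2]$, and it belongs to the class when all $t_B\in[0,1/2]$. Draw the $t_B$ independently and uniformly from $J$ fixed distinct points $t_1,\dots,t_J$ of $[0,1/2]$.

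Fix a central $x\in B$ and the parameters of all other cells. Let $F(t)$ be the difference between the values of $\mathbb E A_0(\mathbf 1_{C(x)})$ under $\sigma_B=1$ and $\sigma_B=0$, when $t_B=t$. Then $F(-1)=0$, since the bump is never sampled. The law of one observation is affine in $t$, with derivative of total variation norm at most $1/k$. Hence $|F^{(J)}|\le2(n/k)^J=o(b)$ on $[-1,1/2]$.

Put $u=b\chi_B(x)$. Lagrange interpolation of $u-F$, evaluated at $-1$, gives
$$b/2\le u\le K_J\sum_{j=1}^J|u-F(t_j)|+o(b).$$
By Lemma 2, each summand is at most twice the sum of the two corresponding losses $L$. The prior mean loss at $x$ is thus at least $c_Jb$. The covariate density is at least $1/2$, so Lemma 1(a) gives excess length at least $c_\epsilon n^{-s(1+\epsilon)}\ge c_\epsilon n^{-s-\epsilon}$. ∎

**Proof of Proposition 1.** Let $G=\int_{C(X)\triangle C^*(X)}w_X$. Validity for the outcome with density $f$ gives
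$$\lambda\mathcal E\ge\mathbb E\int(\mathbf 1_{C(X)}-\mathbf 1_{C^*(X)})(\lambda-f)\ge a\,\mathbb EG.$$
Let $D$ be the larger of the two endpoint errors. Then $G\ge\frac12\min(D,1,\ell/2)^2$ and $\mu(C\triangle C^*)\le G+4$.

In case (a), the containment probability of $C$ is at least $1-\alpha-K\sqrt G$. This follows from the Lipschitz bound when $G$ is small, and holds trivially otherwise for large $K$. Jensen's inequality proves (a).

In case (b), $P(t_0,t_1;x)-\lambda(t_1-t_0)\le\int_{t_0}^{t_1}(f-\lambda)$. The oracle maximises the right side and gives equality. The left side therefore has zero gradient at the oracle. It follows that the containment probability of $C$ is at least
$$1-\alpha+\lambda\{\mu(C)-\mu(C^*)\}-KG,$$
by Taylor's theorem when $G$ is small and trivially otherwise. Taking expectations proves (b). ∎

### A.3 Proofs for Section 4

In this subsection, $|\cdot|$ also denotes the Euclidean norm.

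**Lemma 3.** *Let $a,\varepsilon\ge0$ with $\varepsilon+2/N\le\alpha/2$. Suppose $N$ i.i.d. scores exceed $t$ with probability at most $(1+a)e^{-t}$ for all $t\ge0$. Their order statistic of rank $j=\lceil(N+1)(1-\alpha+\varepsilon)\rceil$ has mean at most $r+a+(2/\alpha)(\varepsilon+2/N)$.*

*Proof.* Each score is stochastically dominated by $a+\mathrm{Exp}(1)$. The $j$th exponential order statistic has mean $\sum_{i=N-j+1}^N1/i\le\log\{N/(N-j)\}$. Finally, $N-j\ge N(\alpha-\varepsilon-2/N)$. ∎

**Lemma 4.** *Let a random vector have mean $\theta$ and covariance $\Sigma\preceq\operatorname{diag}(v)$. Let $Q$ be the inner product of the means of two independent samples of size $N$. Suppose $t>0$ and $|v|\le zN\max(|\theta|,t)^2$ with $z\le1$. Then $P(Q>2t^2)\le3z$ if $|\theta|\le t$, and $P(Q\le2t^2)\le12z$ if $|\theta|>2t$.*

*Proof.* We have $\mathbb EQ=|\theta|^2$ and
$$\operatorname{Var}Q=\frac{2\theta'\Sigma\theta}N+\frac{\operatorname{tr}\Sigma^2}{N^2}\le\frac{2|v||\theta|^2}N+\frac{|v|^2}{N^2}\le3z\max(|\theta|,t)^4.$$
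Apply Chebyshev's inequality. ∎

**Proof of Theorem 4.** Fix any law of $(X,Y,S)$. Let $\Psi=\mathbb E[\psi_B(T)\mid\hat r]$ for a fresh observation. This is the conditional probability that a fresh score is at most $\hat r$. The usual rank argument gives
$$\mathbb E\Psi\ge1-\alpha+\varepsilon. \tag{8}$$
Condition on $\hat r$, and define
$$q_B=P(X\in B),\quad p_B=1-(1-q_B)^N,\quad\rho_B=p_B/p,\quad w_B=\mathbb E[\omega\mathbf 1\{X\in B\}],$$
$$\pi_B=\inf_zP(|\bar V-z|>\eta\delta_B\mid X\in B),\qquad\nu=\sum_Bq_Bp_B\pi_B,$$
with $\pi_B=0$ on null cells.

*What the checks certify.* Consider the conditions
$$|q-k^{-1}\mathbf 1|\le2\eta/\sqrt k,\qquad|w|\le4\bar\tau/\sqrt k,\qquad\nu\le\eta\bar\delta. \tag{9}$$
Lemma 4 applies to checks (i) and (ii) with $z=2\zeta$, which is at most $1$ by (4). For (i), take $\theta=q-k^{-1}\mathbf 1$, $v=q$ and $t=\eta/\sqrt k$, and use $|q|\le k^{-1/2}+|\theta|$. For (ii), take $\theta=v=w$ and $t=2\bar\tau/\sqrt k$. If either of the first two conditions fails, a pair of blocks passes with probability at most $24\zeta$.

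For (iii), let $U=\sum_Bq_B\pi_B\mathbf 1\{B\text{ is occupied in the first block of the pair}\}$. Given that block, each observation of the second causes a failure with probability at least $U$. We have $\mathbb EU=\nu$. Occupancy indicators are negatively correlated and $q_B(1-q_B)^N\le1/N$, so $\operatorname{Var}U\le\nu/N$. If $\nu>\eta\bar\delta$, the pair passes with probability at most
$$\mathbb P(U<\nu/2)+e^{-N\nu/2}\le6/(N\nu)\le6\zeta.$$
The ten pairs are independent. The probability that all checks pass while (9) fails is therefore at most $(24\zeta)^{10}$.

*Coverage when a check fails.* The function $\psi_B$ is even and nonincreasing on $[0,\infty)$. For the test observation, $|\bar V-m_B|\le\delta_B$. The widened interval thus includes each $y\in S$ with probability at least $\psi_B(y-\bar V)\ge\psi_B(T)$. Its conditional coverage is at least $\Psi$.

*Coverage when the checks pass and (9) holds.* Average over the last block, which is independent of the checks and of the test triple. By (5), the probability of including $y$ at $x\in B$ is
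$$\varphi(y)=(1-\rho_B)\psi_B(y-m_B)+\rho_B\,\mathbb E'\psi_B(y-\bar V'),$$
where $\mathbb E'$ averages over an independent observation from $B$.

Shifting the argument by $u$ changes both $\psi_B$ and $1-\psi_B$ by a factor between $e^{-|u|/\tau_B}$ and $e^{|u|/\tau_B}$. For $|u|\le2\delta_B\le2\tau_B$, this gives
$$|\psi_B(t+u)-\psi_B(t)|\le\frac{4|u|}{\tau_B}\min\{\psi_B(t),1-\psi_B(t)\}.$$
Compare each term of $\varphi(y)$ with $\psi_B(y-\bar V)$. We obtain $\varphi(y)\ge F(\psi_B(y-\bar V))$, where $F(z)=\{z-\kappa\min(z,1-z)\}_+$ and
$$\kappa=4p|1-\rho_B|+8p\eta\rho_B+8p_B\,\mathbb P'(|\bar V'-\bar V|>2\eta\delta_B).$$
The function $F$ is convex and nonnegative with $F(0)=0$, so it is nondecreasing on $[0,1]$. Hence, for every $y\in S$,
$$\varphi(y)\ge F(\psi_B(T))\ge\psi_B(T)-\kappa\omega.$$

Two independent values of $\bar V$ from cell $B$ differ by more than $2\eta\delta_B$ with probability at most $2\pi_B$. Since $\omega\le1/2$, the Cauchy–Schwarz inequality gives
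$$\mathbb E[\kappa\omega]\le4p|w|\,|\rho-\mathbf 1|+8p\eta|w|\,|\rho|+8\nu.$$
The map $t\mapsto1-(1-t)^N$ is $N$-Lipschitz, and $p\ge N/(2k)$. Thus (9) implies $|\rho-\mathbf 1|\le4\eta\sqrt k$ and $|\rho|\le5\sqrt k$. It follows that
$$\mathbb E[\kappa\omega]\le(64+160+8)\eta\bar\delta=232\,\eta\bar\delta.$$

Combining the cases, coverage is at least $\mathbb E\Psi-232\eta\bar\delta-(24\zeta)^{10}$. By (8), this is at least $1-\alpha$.

*Length.* Under the additional assumptions, $T=R$. The variable $|R-\tau W|$ has the law of $|W'+\tau W|$, where $W'$ is an independent copy of $W$. Partial fractions in the characteristic function give, for $\tau\le1/2$ and $t\ge0$,
$$P(|R-\tau W|>t)=\frac{e^{-t}-\tau^2e^{-t/\tau}}{1-\tau^2}\le(1+2\tau^2)e^{-t}.$$
Averaging over cells and applying Lemma 3 yields $\mathbb E\hat r\le r+2\bar\tau^2+K(\varepsilon+1/N)$.

Next, $\omega\le e^{-|R-\hat r|/\tau_B}$ and $R$ has density at most $1$. Hence $w_B\le2\tau_B/k$ and $|w|\le2\bar\tau/\sqrt k$. By Lemma 4, checks (i) and (ii) each fail with probability at most $6\zeta$ per pair. Check (iii) always passes. Widening therefore adds at most $240\zeta\bar\delta$ to the expected length. ∎

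### A.4 Upper bounds in Section 3

Let $D$ be the distance from a fixed point of $[0,1]^d$ to the nearest of $N$ independent covariates with density at least $1/2$. Then
$$\mathbb P(D>t)\le e^{-Nt^d/2},\qquad\mathbb ED^{2\beta}\le KN^{-2s}. \tag{10}$$

**Upper bounds for $\mathcal R_n^{\rm conf}$.** Fit $\hat m$ on half of the sample. On the other half, apply LPT's split conformal procedure with score
$$\max\{\hat m(X)-Y^L,\;Y^U-\hat m(X)\}=R+|\hat m(X)-m(X)|.$$
If $|\hat m-m|\le2$, Lemma 3 applies conditionally on $\hat m$, with $\varepsilon=0$ and $a=4\int|\hat m-m|\,dP_X$. For Theorems 1 and 3, let $\hat m(x)$ be the midpoint of the nearest training observation and use (10). For Theorem 2, take $\hat m=0$. ∎

**Proof of Theorem 1, upper bound for $\mathcal R_n^{\rm all}$.** Let $N=\lfloor n/23\rfloor$, and reserve one block as a pilot sample. Use $k=h^{-d}\asymp n^{(2+2s)/(2+s)}$ equal cubes, so that $p\asymp n^{-s/(2+s)}$. Let $m_B$ be the midpoint of the pilot observation nearest to $x_B$, and let $D_B$ be its distance from $x_B$. Set
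$$\delta_B=\min\big[p/2,\ \max\{n^{-s},(D_B+h)^\beta\}\big],\qquad\eta=h^\beta n^s\asymp n^{-s^2/(2+s)}.$$

For large $n$, every pilot sample gives $n^{-s}\le\delta_B\le p/2$. Up to constants, the three terms defining $\zeta$ are then at most
$$n^{-(1-2s^2)/(2+s)},\qquad n^{-(1-s-s^2)/(2+s)},\qquad n^{-1+s(2+2s)/(2+s)}.$$
Since $s\le1/2$, we obtain $\zeta\le Kn^{-1/10}\le K'\eta$. Thus (4) holds for large $n$, whatever the pilot sample. Theorem 4, applied conditionally on that sample, proves validity for every distribution.

Now consider the model. Suppose that $(D_B+h)^\beta\le p/2$ for all $B$. Then $|m-m_B|\le\delta_B$ on $B$, and the oscillation of $m$ on $B$ is at most $h^\beta\le\eta\delta_B$. The length bound of Theorem 4 applies.

By (10) and $h^\beta=o(p)$, the complementary event has probability at most $k\exp(-cNp^{1/s})\le ke^{-c\sqrt n}$. On that event the scores are at most $R+2+|W|/2$, so Lemma 3 bounds the conditional expected length by $K$.

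Finally, (10) gives $\mathbb E\bar\delta^2\le Kn^{-2s}$. Therefore
$$\mathcal E(C,m)\le K\big(n^{-2s}p^{-2}+\eta n^{-s}+n^{-1}\big)\le K'n^{-s(2+2s)/(2+s)},$$
uniformly over $m\in\mathcal H_\beta$. ∎

**Proof of Theorem 2, upper bound for $\mathcal R_n^{\rm all}$.** Use the categories as cells, with $N=\lfloor n/22\rfloor$, $m_B=0$, $\delta_B=2\delta$ and $\eta=\delta$. Then $p\asymp1$ and $\bar\tau\asymp\delta$. Since $\delta\ge n^{-1/6}$, we have $\zeta\le Kn^{-1/2}\delta^{-2}\le K\delta$. Condition (4) holds for small $\delta_0$ and large $n$. Theorem 4 gives validity and expected length at most $2r+K\delta^2$. Its assumptions also hold with the midpoint noise of Remark 1. ∎
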